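# How Many Directions Can Be Detected? Sharp Thresholds for the Structural Dimension With Normal Predictors and $p$ Proportional to $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Huang (2026) proved that the structural dimension of a regression can be determined when $p/n\to\gamma<1$, provided that the predictors are normal and sliced inverse regression covers the central subspace. We determine what arbitrary methods can achieve without the coverage condition. The predictors are normal with unknown mean and covariance, the link is fixed but unknown, and $\gamma\in(0,1)$. We define a visible dimension $r(\gamma)$ as the rank of the greatest maximizer of an explicit function of a $d\times d$ matrix. Away from the at most $d$ jumps of $r$, we prove two matching results. First, one affine invariant procedure controls the probability of overestimation at every sample size and detects $r(\gamma)$ directions for every link with finite mutual information. It takes exponential time. Second, for a class of smooth links that includes bounded smooth regression functions with Gaussian errors, the invariant data are contiguous to those of a regression of dimension $r(\gamma)$. For these links no procedure, invariant or not, detects more directions uniformly over the covariance matrix and the directions. Their structural dimension can therefore be determined below a critical ratio $\gamma_*$ and not above it. We also show that $\gamma_*=1$ exactly when an iterated coverage condition holds.

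**Keywords:** cavity method, central subspace, contiguity, coverage condition, proportional asymptotics, structural dimension.

**MSC2020 subject classifications:** Primary 62H15; secondary 62B10, 62C20.

## 1 Introduction

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of a response $y\in\mathbb R$ and a predictor $x\sim\mathcal N_p(\mu,\Sigma)$ with $\Sigma\succ0$. We write the dimension reduction model of Li (1991) as

$$z=B^T(x-\mu)\sim\mathcal N_d(0,I),\qquad y\mid x\sim P(\cdot\mid z),\tag{1}$$

where $B^T\Sigma B=I$. We call the kernel $P$ the *link*. The smallest $d$ for which (1) holds is the *structural dimension* $d_0$. All of $\mu$, $\Sigma$, $B$ and $P$ are unknown. In asymptotic statements the link is fixed and $p/n\to\gamma\in(0,1)$.

In this regime the directions from sliced inverse regression (SIR) are inconsistent (Lin, Zhao and Liu, 2018). Zeng and Huang (2026) found that $d_0$ can nevertheless be determined from the SIR eigenvalues, and they gave a test that is valid at every sample size. Their conclusion requires the coverage condition $\mathrm{var}\{\mathbb E(z\mid y)\}\succ0$. This condition fails in simple models such as

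$$y=\tanh z_1+\cos z_2+\epsilon,\qquad \epsilon\sim\mathcal N(0,1).\tag{2}$$

For fixed $p$ the remedy is to use a method that is sensitive to symmetric dependence. We ask whether any remedy exists when $p$ is proportional to $n$.

The answer depends on $\gamma$. For model (2) there is a ratio $\gamma_*\in(0,1)$, given by a finite-dimensional formula, below which $d_0=2$ can be determined without knowing the link. Above it, no affine invariant test can consistently distinguish (2) from the single-index model in which $z_2$ is replaced by noise independent of $x$.

### 1.1 Related work

Sliced average variance estimation (Cook and Weisberg, 1991) was designed to find symmetric directions. Procedures for choosing $d_0$ with fixed $p$ include those of Li (1991), Bura and Cook (2001), and Luo and Li (2016).

In the proportional regime, sharp thresholds have mostly been studied for *estimation*, with $\Sigma=I$ and a known link. Barbier et al. (2019) and Mondelli and Montanari (2019) treat one index. Aubin et al. (2019) treat several indices under a technical assumption. Troiani et al. (2024) and Krzakala, Mergny and Piccolo (2026) obtain thresholds for message passing and spectral methods.

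An unknown $\Sigma$ leads instead to an orthogonal design. Information formulas for such designs were predicted by Kabashima (2008) and studied by Maillard et al. (2020) and Dudeja, Ma and Maleki (2020); Zhang et al. (2026) review their status. We prove the version we need.

For *testing*, contiguity to pure noise is known in spiked matrix models (Onatski, Moreira and Hallin, 2013; El Alaoui and Jordan, 2018; El Alaoui, Krzakala and Jordan, 2020). Jung, Chung and Lee (2020) compare spiked Wigner models of different ranks when the signal is weak. Mossel, Sly and Sohn (2024) relate detection to recovery on sparse graphs. In our problem the null model may itself contain directions that are detectable but only partly recoverable, and the link couples them to the direction under test. We are not aware of an earlier sharp threshold for this regression problem.

### 1.2 Overview of main results

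Section 2 defines the visible subspace and its dimension $r(\gamma)$, for links with finite mutual information.

Section 3 constructs an estimator of $d_0$. Theorem 1 shows that it overestimates with probability at most $\alpha$ for every $n$, and that it reaches the visible dimension for all such links.

Section 4 contains the main result. Theorem 2 shows that, under a smoothness assumption, replacing the invisible directions by independent noise gives a contiguous model.

Section 5 deduces the threshold $\gamma_*$ and characterizes the links with $\gamma_*=1$. Section 6 discusses limitations. The proofs follow the references.

### 1.3 Notation

We write $\delta=1-\gamma$. The norm $\|\cdot\|$ is Euclidean or Frobenius. A *frame* is a matrix with orthonormal columns. Mutual information is $\mathcal I(\cdot\,;\cdot)$, and the information density $\mathrm i(\cdot\,;\cdot)$ is the log-likelihood ratio whose mean is $\mathcal I$. The symbol $\xi$ denotes an independent standard normal vector or matrix, and $\mathsf p$ denotes a generic density. The matrices $X$, $Z$ and $Y$ have rows $x_i^T$, $z_i^T$ and $y_i$. Two sequences of distributions are *mutually contiguous* if they have the same sequences of events with probability tending to zero.

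## 2 The Visible Dimension

### 2.1 Population quantities

**Assumption 1.** $\mathcal I(y;z)<\infty$.

**Assumption 2.** The link has a density $g(y\mid z)$ with respect to a probability measure $\pi$, twice continuously differentiable in $z$. For all $z$, the quantities $g$, $1/g$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are at most $\Lambda(y)$, where $\Lambda$ has finite moments of all orders under $\pi$.

Assumption 1 holds for every response with finitely many values. Assumption 2 implies Assumption 1. It holds for $y=f(z)+\epsilon$ when $f$ and its first two derivatives are bounded and continuous, and $\epsilon$ is normal, logistic or Student.

For a $d\times d$ matrix $S\succeq0$, let $w_S=S^{1/2}z+\xi$. This is a noisy sufficient predictor with signal-to-noise matrix $S$. Put

$$\mathcal I(S)=\mathcal I(z;w_S\mid y),\qquad \mathcal E(S)=\mathbb E\,\mathrm{var}(z\mid y,w_S),$$

and define the potential

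$$\Phi(S)=\frac\delta2\log\det(I+S/\delta)-\mathcal I(S)=\mathcal I(y;w_S)-\Pi(S),\tag{3}$$

where

$$\Pi(S)=\frac12\log\det(I+S)-\frac\delta2\log\det(I+S/\delta).$$

The penalty $\Pi$ is strictly increasing in each eigenvalue of $S$ and tends to infinity with $\|S\|$. Under Assumption 1 the maximizers of $\Phi$ therefore form a nonempty compact set.

### 2.2 The information in the sample

A possibly randomized statistic is *affine invariant* if its distribution given the data is unchanged by invertible affine transformations of $x$. For such statistics we may take $\mu=0$, and they depend on the data only through $Y$ and $\mathcal V=\mathrm{col}(X)$.

**Proposition 1.** Under Assumption 1, with $\mu=0$,

$$n^{-1}\,\mathrm i(Y;\mathcal V)\to\max_{S\succeq0}\Phi(S)\quad\text{in }L^1.$$

The response may take values in any standard Borel space.

**Proposition 2.** Under Assumption 1 the following statements hold.

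(a) Every maximizer satisfies $\mathcal E(S)=(I+S/\delta)^{-1}$.

(b) There is a greatest maximizer $S_\gamma$ in the positive semidefinite order. It is nonincreasing in $\gamma$, and it is the only maximizer for almost every $\gamma$.

(c) Let $z_1$ and $z_2$ be the components of $z$ in $\mathrm{col}(S_\gamma)$ and its orthogonal complement. Then $\mathbb E(z_2\mid y,z_1)=0$. The regressions of $y$ on $z_1$ and of $y$ on $w_{S_\gamma}$ both have structural dimension $\mathrm{rank}(S_\gamma)$.

We call $\mathcal L_\gamma=\mathrm{col}(S_\gamma)$ the *visible subspace* and

$$r(\gamma)=\mathrm{rank}(S_\gamma)$$

the *visible dimension*. The subspaces are nested, so they change at no more than $d$ values of $\gamma$. We write $\mathcal L_{\gamma-}$, $r(\gamma-)$ and $r(\gamma+)$ for the one-sided limits. By part (c), the SIR directions are visible at every $\gamma$.

## 3 An Exact Procedure That Reaches the Visible Dimension

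The procedure builds a long list of candidate reductions from most of the sample. It then checks their dimension on the remaining observations. For normal predictors a linear reduction cannot raise the structural dimension, so the check is valid however the list was built.

Define the distance between two distributions of $(y,t)\in\mathbb R\times\mathbb R^{d'}$ as their largest discrepancy on sets of the form $\{y\le c\}\times\text{half-space}$. Let $v(d')$ be the Vapnik–Chervonenkis dimension of these sets. Let $\mathfrak N_s$ be the class of distributions under which $t$ is normal, possibly singular, and the regression of $y$ on $t$ has structural dimension at most $s$.

Candidates are posterior means in the following working model.

**Model $\mathbb G_n$.** The subspace $\mathcal V$ is uniform among $p$-dimensional subspaces of $\mathbb R^n$. Given $\mathcal V$, the columns of $Z$ are independent $\mathcal N_n(0,(n/p)P_{\mathcal V})$. The responses are generated independently from the rows of $Z$.

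A *scheme* consists of a dimension $d'$, rational numbers $\kappa,\varepsilon,u,\eta\in(0,1/4)$, a finite slicing with rational cut points, and a working link on the slice labels. The working link comes from a fixed countable family that satisfies Assumption 2 and is dense in $L^1(\mathcal N_{d'}(0,I))$. Number the schemes $j=1,2,\dots$, and draw $\upsilon,\upsilon'$ independently and uniformly from $[1,2]$. Scheme $j$ proceeds as follows.

1. Hold out $m=\lceil\upsilon\kappa n\rceil$ observations and let $N=n-m-1$. From the other $N+1$, with mean $\bar x$, form
$$\tilde x_i=x_i-\bar x-\frac{x_{N+1}-\bar x}{\sqrt{N+1}+1},\qquad i\le N.$$
A covariance calculation shows that these are independent $\mathcal N_p(0,\Sigma)$. Let $\mathcal V=\mathrm{col}(\tilde X)$.

2. Replace each slice label by a uniform label with probability $u$, and draw a standard normal $N\times d'$ matrix $W$. Consider $\mathbb G_N$ with the working link and the extra observation $\sqrt hZ+\xi$, where $h=\upsilon'\eta$. Evaluate its posterior mean $M$ of $Z$ at $\mathcal V$, the altered labels and $W$. Solve $M=\tilde X\hat B$ to obtain a candidate $\hat B$.

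3. Repeat step 2 independently $L_j=\lceil\exp(m\varepsilon^2/64)\rceil$ times.

Given a level $\alpha$, scheme $j$ is used only if $j\le n$, $d'\le p<N$ and

$$8L_j(m+1)^{v(d')}\exp(-m\varepsilon^2/32)\le2^{-j}\alpha.\tag{4}$$

A candidate *certifies* $s\in\{1,\dots,d'\}$ if the empirical distribution of $(y,\hat B^Tx)$ on the held-out observations is farther than $\varepsilon$ from $\mathfrak N_{s-1}$. Let $\hat d$ be the largest certified value, or $0$ if there is none. This estimator is affine invariant and uses no knowledge of the link.

**Theorem 1.** Suppose that the predictors are normal.

(a) For all $n$ and $p$ and every regression, $\mathbb P(\hat d>d_0)\le\alpha$.

(b) If Assumption 1 holds, $p/n\to\gamma\in(0,1)$ and $\log(1/\alpha)=o(n)$, then $\mathbb P\{\hat d\ge r(\gamma+)\}\to1$.

## 4 Invisible Directions Cannot Be Detected

Let $z_1$ be the component of $z$ in $\mathcal L_{\gamma-}$. The *reduced link* is

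$$\bar g(y\mid z_1)=\mathbb E_\xi\, g(y\mid z_1,\xi).$$

It satisfies Assumption 2 whenever $g$ does. By Proposition 2(c), its structural dimension is $r(\gamma-)$.

**Theorem 2.** Suppose that the predictors are normal, Assumption 2 holds and $p/n\to\gamma\in(0,1)$.

(a) The distributions of any affine invariant statistic under $g$ and under $\bar g$ are mutually contiguous.

(b) There are priors on $(\Sigma,B)$, depending only on $(n,p,d)$, for which the mixture distributions of the full sample under $g$ and under $\bar g$, with $\mu=0$, are mutually contiguous.

In particular, for any estimator $\tilde d$,

$$\sup_{\Sigma,B}\mathbb P_{\bar g}\{\tilde d>r(\gamma-)\}\to0\quad\Longrightarrow\quad\inf_{\Sigma,B}\mathbb P_g\{\tilde d>r(\gamma-)\}\to0.$$

We describe the idea of the proof. Conditioning on $z_1$ would reduce the problem to a test against pure noise. However, it would also reveal information that the data do not contain, so it need not give the right threshold. Instead we join $\bar g$ to $g$ by a path of links, and we erase a growing fraction of the responses along the path. The erasures offset the growth of the Kullback–Leibler divergence, up to $n$ times a mean squared overlap between two posterior draws. A cavity argument bounds this mean square by $O(1/n)$. The stability that it requires comes from the second-order condition at the maximum of $\Phi$.

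## 5 The Threshold for the Structural Dimension

In this section $d=d_0\ge1$. Define

$$\gamma_*=\sup\{\gamma\in(0,1):S_\gamma\succ0\}.$$

**Corollary 1.** Suppose that the predictors are normal and Assumption 2 holds. Take $\alpha=1/n$.

(a) If $r$ is continuous at $\gamma$, then $\mathbb P\{\hat d=r(\gamma)\}\to1$.

(b) We have $\gamma_*>0$, and $\mathbb P(\hat d=d_0)\to1$ when $\gamma<\gamma_*$.

(c) When $\gamma_*<\gamma<1$, no estimator of the structural dimension is consistent, uniformly in $(\Sigma,B)$, under both $g$ and $\bar g$.

**Corollary 2.** Under Assumption 1, $\gamma_*=1$ if and only if there is no subspace $\mathcal L\ne\mathbb R^d$ such that

$$\mathbb E(P_{\mathcal L^\perp}z\mid y,P_{\mathcal L}z)=0.\tag{5}$$

We call the absence of such a subspace the *iterated coverage condition*. It says that inverse means exhaust the central subspace when the directions already found are adjoined to the response. The same hierarchy appears for message passing as the grand staircase of Troiani et al. (2024).

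Model (2) satisfies (5) with $\mathcal L$ the first axis, so $0<\gamma_*<1$. Its visible dimension is $2$ below $\gamma_*$ and $1$ above. In contrast, consider the binary regression

$$\mathbb P(y=1\mid z)=\tfrac12+\tfrac15\tanh z_1\,(1+\tanh z_2).$$

SIR finds only the first direction. The iterated condition holds, so $d_0=2$ can be determined at every $\gamma<1$.

## 6 Discussion and Conclusion

For normal predictors and links satisfying Assumption 2, the number of detectable directions is the rank of the greatest maximizer of (3), except possibly at its jumps. The finding of Zeng and Huang (2026) that $d_0$ can be determined at every $\gamma<1$ extends exactly to those links in this class with iterated coverage. For the others, part of the central subspace is indistinguishable from noise when $\gamma$ is large enough.

Several questions remain open. The procedure of Section 3 takes exponential time and serves to establish attainability; we do not claim that the threshold can be reached in polynomial time. At a jump of $r$ our two bounds differ. Theorem 2 does not cover links outside Assumption 2. Finally, part (b) places no restriction on $\Sigma$, and prior knowledge of $\Sigma$ may change the threshold.

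# Supplementary Material

## S1 Auxiliary Facts

**Fact S1** (Reeves, Pfister and Dytso, 2018). Let $\zeta$ have finite fourth moments, let $\mathcal D$ be any side information, and let $C=\mathrm{var}(\zeta\mid\mathcal D,S^{1/2}\zeta+\xi)$. On the cone $S\succeq0$, the gradient of $\mathcal I(\zeta;S^{1/2}\zeta+\xi\mid\mathcal D)$ is $\mathbb EC/2$. The derivative of $\mathbb EC$ in direction $H$ is $-\mathbb E(CHC)$. Independent observations with matrices $S$ and $S'$ are equivalent to one with matrix $S+S'$.

**Fact S2.** If $W$ has density $\mathsf p$ and $\mathsf p'$ is another probability density, Markov's inequality gives $\mathbb P\{\log(\mathsf p'/\mathsf p)(W)>u\}\le\exp(-u)$ (Barron, 1985). Hence an information density, conditional or not, satisfies $\mathbb E|\mathrm i|\le\mathcal I+2$.

**Fact S3.** If $(z,t)$ is jointly normal and $y\perp\!\!\!\perp t\mid z$, then $y\perp\!\!\!\perp t\mid\mathbb E(z\mid t)$, because $z-\mathbb E(z\mid t)$ is independent of $t$. So the structural dimension of $y$ on $t$ is at most that of $y$ on $z$.

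**Fact S4** (Devroye, Györfi and Lugosi, 1996, Chapters 12–13). In the distance of Section 3, an empirical distribution of $m$ observations is farther than $\varepsilon$ from the truth with probability at most $8(m+1)^{v(d')}\exp(-m\varepsilon^2/32)$.

**Fact S5** (Greenleaf, 1969). The group of upper triangular matrices with positive diagonal is amenable. For every compact subset and every $\varepsilon>0$, there is a probability measure on the group that moves by at most $\varepsilon$ in total variation under left multiplication by elements of that subset.

**Fact S6** (Eaton, 1989, Chapter 7). If $U,U'$ are independent uniform $n\times d$ frames and $n\ge2d$, then $R=U^TU'$ has density $c_n\det(I-RR^T)^{(n-2d-1)/2}$ on $\{\|R\|_{op}\le1\}$, with $c_n=O(n^{d^2/2})$.

We also use the Efron–Stein inequality, the Poincaré inequalities for Gaussian measure and for $SO(n)$, and Stein's bound $\mathbb E(\xi^TF-\mathrm{div}F)^2\le\mathbb E\|F\|^2+\mathbb E\|\nabla F\|^2$.

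## S2 Reduction to Subspace Models

Let $\mathbb M_n$ be the model in which $Z$ is standard normal, $\mathcal V$ is uniform among the $p$-dimensional subspaces containing $\mathrm{col}(Z)$, and $Y$ is generated from $Z$.

**Lemma S1.** If $\mu=0$, then $(Z,Y,\mathrm{col}X)$ follows $\mathbb M_n$. For any link, $\mathbb M_n$ and $\mathbb G_n$ are mutually contiguous.

*Proof.* As in Zeng and Huang (2026), a linear change of coordinates gives $X=(Z,X_0)$, where $X_0$ is standard normal and independent of $(Z,Y)$. This proves the first claim.

Let $U=Z(Z^TZ)^{-1/2}$. In both models $(U,\mathcal V)$ has the same rotation invariant distribution and is independent of $Z^TZ$. The latter is Wishart $\mathcal W_d(n,I)$ in one model and $(n/p)\mathcal W_d(p,I)$ in the other. By the local central limit theorem, $(Z^TZ-nI)/\sqrt n$ converges in total variation to a nondegenerate normal distribution in each case. The two limits are mutually absolutely continuous. ∎

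The next lemma converts information into a lower bound on the error of every estimator.

**Lemma S2.** Let $\hat\zeta$ be a possibly randomized estimator of a vector $\zeta$ from data $\mathcal D$. Let $W=\sqrt\lambda\zeta+\xi$ and $\iota=\log\{\mathsf p(W\mid\zeta)/\mathsf p(W\mid\mathcal D)\}$. For $j,u>0$,

$$\mathbb P\{\tfrac\lambda2\|\zeta-\hat\zeta\|^2\le j-3u\}\le\mathbb P(\iota\le j-u)+\exp(-u)+\exp\{-u^2/(4j)\}.$$

*Proof.* Let $\mathsf p'$ be the $\mathcal N(\sqrt\lambda\hat\zeta,I)$ density. Then

$$\iota=\tfrac\lambda2\|\zeta-\hat\zeta\|^2+\sqrt\lambda\,\xi^T(\zeta-\hat\zeta)+\log\{\mathsf p'(W)/\mathsf p(W\mid\mathcal D)\}.$$

On the event in question, the middle term is conditionally normal with variance at most $2j$. Apply Fact S2 to the last term. ∎

## S3 Proofs for Section 2

We first soften the constraint $\mathrm{col}(Z)\subset\mathcal V$. Fix $\theta\in(0,1)$. Given $(Z,Y)$, let $a_1,a_2,\dots$ be independent $\mathcal N_n(0,I-\theta UU^T)$, and let $A_m$ have rows $a_1^T,\dots,a_m^T$. We write $[y]$ for the label of $y$ in a finite partition. Under Assumption 1, $\mathcal I(y;z\mid[y])$ can be made arbitrarily small.

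**Lemma S3.** For each $\varepsilon>0$ there is $\eta>0$ with the following property. Let $Z,Z'$ be standard normal matrices determined by a random element $\Omega$, with $\mathbb E\|Z-Z'\|^2\le\eta n$. Given $\Omega$, responses $Y,Y'$ can be generated from $Z,Z'$ so that

$$\mathcal I(Y';\Omega\mid Y)+\mathcal I(Y;\Omega\mid Y')\le\varepsilon n.$$

*Proof.* Choose a partition with $\mathcal I(y;z\mid[y])\le\varepsilon/4$. Couple $[y_i]$ and $[y_i']$ maximally, independently over $i$. Approximating the label probabilities in $L^1$ by Lipschitz functions shows that the expected fraction of disagreements tends to zero with $\eta$. Draw $y_i$ given $([y_i],z_i)$ and $y_i'$ given $([y_i'],z_i')$ independently. Then $\mathcal I(Y';\Omega\mid Y)$ is at most $n\,\mathcal I(y;z\mid[y])$ plus the conditional entropy of $[Y']$ given $[Y]$. Fano's inequality and symmetry finish the proof. ∎

**Lemma S4.** If $m\le n$, then $\mathbb E|\mathrm i(Y;A_m)-\mathcal I(Y;A_m)|=o(n)$.

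*Proof.* By Fact S2, replacing $Y$ by $[Y]$ costs at most $n\,\mathcal I(y;z\mid[y])+2$ in $L^1$. The law of large numbers applies to $\log\mathsf p([Y])$, so it remains to treat $\log\mathsf p([Y]\mid A_m)$.

Couple $[Y]$ with labels $Y^\circ$ generated from $\sqrt nU$ by a kernel $P^\circ$ whose logarithm is bounded and Lipschitz. The expected fraction of disagreements can be made arbitrarily small. The $L^1$ cost of replacing $[Y]$ by $Y^\circ$ is at most the sum of the two conditional entropies of one given the other, which Fano's inequality controls. It therefore suffices to treat

$$F(Y^\circ,A)=\log\int\prod_iP^\circ(y_i^\circ\mid\sqrt n u_i)\,\mu_A(du).$$

Here $\mu_A$ has density proportional to $\exp\{-\theta\|Au\|^2/(2-2\theta)\}$ on frames. We have $|F|\le Cn$. Changing one label changes $F$ by at most $C$, and changing $A$ to $A'$ changes it by at most $C(\|A\|_{op}+\|A'\|_{op})\|A-A'\|_{op}$.

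Write $A=\xi(I-\theta UU^T)^{1/2}$. The Gaussian Poincaré inequality gives $\mathrm{var}(F\mid Y^\circ,U)=O(n)$. The conditional mean of $F$ is invariant under row permutations. It changes by at most $C$ per label, and by at most $Cn\|U-U'\|$ when $U$ changes to $U'$.

The empirical distribution of $(y_i^\circ,\sqrt nu_i)$ converges in probability in quadratic Wasserstein distance. So two independent copies can be permuted to differ in $o_p(n)$ labels, with $\|U-U'\|=o_p(1)$. Hence $\mathrm{var}(F)=o(n^2)$. ∎

Define

$$\Psi(Q)=-\tfrac12\{\mathrm{tr}\,Q+\log\det(I-Q)\},\qquad \ell(S)=\tfrac12\{\log\det(I+S/\theta)-(\theta^{-1}-1)\mathrm{tr}\,S\}.$$

The function $\Psi$ is the divergence of $\mathcal N(0,I-Q)$ from $\mathcal N(0,I)$. It is convex, and it is increasing on $0\preceq Q\prec I$. Direct calculation gives

$$\ell(S)=\min_Q\{\Psi(\theta Q)+\tfrac12\mathrm{tr}\,S(I-Q)\},\qquad2\nabla\ell(S)=I-Q_S,\tag{S1}$$

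where the minimizer is $Q_S=\theta^{-1}S(\theta I+S)^{-1}$.

**Lemma S5.** If $m/n\to\delta\in(0,1)$, then $n^{-1}\mathcal I(Y;A_m)\to\max_{S\succeq0}\{\delta\ell(S/\delta)-\mathcal I(S)\}$.

The lower bound is an interpolation in the manner of Guerra (2003). The upper bound follows the Hamilton–Jacobi viewpoint of Mourrat (2020) and uses the decorrelation device of Eldan (2020).

*Proof.* **Step 1: increments.** For $H\succeq0$ let $W_H=ZH^{1/2}+\xi$ and

$$K_m(H)=n^{-1}\mathcal I(Y,W_H;A_m)-\mathcal I(H)=n^{-1}\{\mathcal I(Y;A_m)-\mathcal I(Z;W_H\mid Y,A_m)\}.$$

Then $K_0(H)=-\mathcal I(H)$. By Fact S1, $\nabla K_m=-\mathcal E_m/2$, where $\mathcal E_m(H)\preceq I$ is the mean posterior covariance of a row of $Z$. Also

$$n\{K_{m+1}(H)-K_m(H)\}=\Delta_m(H)-D_m.$$

Here $\Delta_m(H)$ is the expected divergence from $\mathcal N(0,I)$ of the distribution of $a_{m+1}$ given $(Y,W_H,A_m)$, and $D_m$ is the same quantity given $A_m$ alone. By convexity, $0\le D_m\le\Delta_m\le\Psi(\theta I)$.

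For $\|M\|_{op}\le1$, let $L_M$ be the density of $\mathcal N(0,I-\theta MM^T)$ relative to $\mathcal N(0,I)$. A Gaussian integral gives

$$\mathbb E\,L_M(\xi)L_{M'}(\xi)=\det(I-\theta^2RR^T)^{-1/2},\qquad R=M^TM'.\tag{S2}$$

The sum $\sum_{j<m}D_j$ is the divergence of $A_m$ from a standard normal matrix. It is at most the logarithm of the second moment of the likelihood ratio. By (S2) and Fact S6, it is $O(\log n)$ for $m\le n-2d-1$.

**Step 2: lower bound.** Let $M=\mathbb E(U\mid Y,W_H,A_m)$. The conditional covariance of $a_{m+1}$ is at most $I-\theta MM^T$. The normal distribution maximizes entropy for a given covariance, so $\Delta_m\ge\mathbb E\Psi(\theta M^TM)$. Since $\mathbb E\|U-Z/\sqrt n\|^2\to0$, (S1) gives, uniformly in $m$ and $H$,

$$\Delta_m(H)+\tfrac12\mathrm{tr}\,S\mathcal E_m(H)\ge\ell(S)-o(1).$$

Let $m_t$ be Poisson with mean $nt$. It follows that

$$\frac d{dt}\mathbb EK_{m_t}((\delta-t)S)\ge\ell(S)-\mathbb ED_{m_t}-o(1).$$

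Moreover $\int_0^\delta\mathbb ED_{m_t}dt=n^{-1}\mathbb E\sum_{j<m_\delta}D_j=o(1)$. Integration gives $\liminf K_m(0)\ge\delta\ell(S)-\mathcal I(\delta S)$ for every $S$.

**Step 3: a bound on the increment.** Any subsequence has a further subsequence along which $K_{\lfloor tn\rfloor}(H)$ converges locally uniformly to a Lipschitz function $k(t,H)$. Fix $t\in(0,\delta)$ and $H$, and let $m=\lfloor tn\rfloor$.

Reveal in addition $\Xi=\sqrt{\varepsilon n}\,U+\xi$. By Fact S1, some $\varepsilon\le n^{-1/2}$ makes the posterior covariance of $\mathrm{vec}(\sqrt nU)$ have expected squared norm at most $dn^{3/2}$. Let $M$ now be the posterior mean of $U$ given $(Y,W_H,A_m,\Xi)$. For independent posterior draws $U^1,U^2$, both $U^{1T}U^2$ and $U^{1T}M$ equal $M^TM+o_p(1)$.

By (S2), the posterior mean of $L_U$ differs from $L_M$ by $o(1)$ in $L^2$. Both densities are bounded by $(1-\theta)^{-d/2}$. Extra conditioning increases the expected divergence, so

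$$\max_{j\le m}\Delta_j(H)\le\mathbb E\Psi(\theta M^TM)+o(1).\tag{S3}$$

**Step 4: upper bound.** Define

$$\varphi(t)=\max_{S\succeq0}\{k(t,(\delta-t)S)+(\delta-t)\ell(S)\}.$$

Since $k(t,H)\le k(t,0)$, the maximum can be restricted to the compact set $\{\ell\ge0\}$. Hence $\varphi$ is Lipschitz. Let $S$ be a maximizer at $t$, and apply Step 3 with $H=(\delta-t)S$. For a unit vector $v$ and $\lambda>0$, maximality gives

$$k(t,H)-k(t,H+\lambda vv^T)\ge\tfrac\lambda2v^T(I-Q_S)v-O(\lambda^2).\tag{S4}$$

Apply Lemma S2 with $\zeta=Zv$, $\hat\zeta=\sqrt nMv$ and $\mathcal D=(Y,W_H,A_m,\Xi)$. Here

$$\iota=\mathrm i(W;Z\mid Y,W_H)-\mathrm i(Y,W_H,W;A_m)+\mathrm i(Y,W_H;A_m)-\mathrm i(W;\Xi\mid Y,W_H,A_m).$$

The first term is a sum of iid terms. The next two concentrate by Lemma S4, applied to enlarged links. The last is $O(\sqrt n)$ in $L^1$, because $\Xi$ carries information at most $d\sqrt n/2$. Thus $\iota/n$ converges in probability to the left side of (S4).

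Now $\|\zeta-\hat\zeta\|^2/n=v^T(I-M^TM)v+o_p(1)$. Letting $\lambda\downarrow0$ and using finite nets of $v$ gives $M^TM\preceq Q_S+o_p(1)I$. By (S3), for $0<\tau<t$,

$$k(t,H)-k(t-\tau,H)\le\tau\Psi(\theta Q_S).$$

By (S1), the derivative of $s\mapsto s\ell(H/s)$ at $s=\delta-t$ is $\Psi(\theta Q_S)$. Using the same $H$ at time $t-\tau$ therefore gives $\varphi(t-\tau)\ge\varphi(t)-O(\tau^2)$. So $\varphi$ is nonincreasing, and $k(\delta,0)=\varphi(\delta)\le\varphi(0)$. This is the required bound. ∎

**Proof of Proposition 1.** Let $A=A_{n-p}$ and $\mathcal V=\ker A$. The smallest singular value of $A$ is at least $(1-\sqrt\delta-o_p(1))\sqrt n$, and $\|AU\|^2\sim(1-\theta)\chi^2_{(n-p)d}$. Hence $\|U-P_{\mathcal V}U\|^2\le C(1-\theta)+o_p(1)$.

Let $U'$ be the polar factor of $P_{\mathcal V}U$, which is the frame nearest to it, and put $Z'=U'(Z^TZ)^{1/2}$. By rotation invariance, $(Z',\mathcal V)$ is distributed as in $\mathbb M_n$. Also $\mathbb E\|Z-Z'\|^2/n\le C(1-\theta)+o(1)$. For $\theta$ near one, take $Y,Y'$ from Lemma S3 with $\Omega=(Z,A)$. We claim that

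$$\mathcal I(Y;\mathcal V)\le\mathcal I(Y;A)\le\mathcal I(Y';\mathcal V)\le\mathcal I(Y;\mathcal V)+\varepsilon n.$$

Only the middle inequality needs comment. Let $A^1$ be defined like $A$ with $\theta=1$. Its kernel is distributed as the subspace in $\mathbb M_n$, and given its kernel it is independent of $Z$. Since $A$ can be generated as $\sqrt\theta A^1+\sqrt{1-\theta}\,\xi$, the inequality is data processing.

By Fact S2,

$$\mathrm i(Y';\mathcal V)-\mathrm i(Y;A)=\mathrm i(Y';\mathcal V\mid Y)-\mathrm i(Y;\mathcal V\mid Y')-\mathrm i(Y;A\mid\mathcal V)$$

has $L^1$ norm at most $2\varepsilon n+6$. Apply Lemmas S4 and S5 and let $\theta\uparrow1$. The maxima converge, because $\delta\ell(S/\delta)-\mathcal I(S)$ tends to $\Phi(S)$ and is at most $\Phi(S)+(d/2)\log(1/\theta)$. ∎

**Proof of Proposition 2.** (a) At a maximizer, the matrix $2\nabla\Phi=(I+S/\delta)^{-1}-\mathcal E(S)$ is negative semidefinite and vanishes on $\mathrm{col}(S)$. On $\ker S$ its quadratic form is nonnegative, because $\mathcal E(S)\preceq I$. So it is zero.

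(b) Proposition 1, applied to the links $y$ and $(y,w_H)$, gives

$$n^{-1}\mathcal I(Z;W_H\mid Y,\mathcal V)\to G(0)-G(H),\qquad G(H)=\max_S\{\tfrac\delta2\log\det(I+S/\delta)-\mathcal I(S+H)\}.\tag{S5}$$

Let $\mathcal M$ be the set of maximizers of $\Phi$. By the envelope theorem,

$$G(0)-G(\lambda H)=\tfrac\lambda2\min_{S\in\mathcal M}\mathrm{tr}\,H\mathcal E(S)+o(\lambda).$$

Along a subsequence, the mean posterior covariance of a row given $(Y,\mathcal V,W_{\varepsilon I})$ converges for every rational $\varepsilon>0$. Call the limit $\mathcal E^\varepsilon$, and let $\mathcal E^0=\lim_{\varepsilon\downarrow0}\mathcal E^\varepsilon$.

If $0\preceq\lambda H\preceq\varepsilon I$, Fact S1 gives $G(0)-G(\lambda H)\ge(\lambda/2)\mathrm{tr}\,H\mathcal E^\varepsilon$. So $\mathcal E^0\preceq\mathcal E(S)$ for all $S\in\mathcal M$. Similarly $G(\varepsilon I)-G(2\varepsilon I)\le(\varepsilon/2)\mathrm{tr}\,\mathcal E^\varepsilon$, so $\mathrm{tr}\,\mathcal E^0\ge\min_{\mathcal M}\mathrm{tr}\,\mathcal E(S)$. Thus $\mathcal E^0=\mathcal E(S_\gamma)$ for some maximizer $S_\gamma$, which is the greatest one by (a).

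Adding independent random directions to $\mathcal V$ raises $\gamma$ and can only raise the mean posterior covariance. Hence $S_\gamma=(1-\gamma)\{(\mathcal E^0)^{-1}-I\}$ is nonincreasing.

Finally, $\max\Phi$ is locally Lipschitz in $\delta$. Where it is differentiable, all maximizers have the same value of $2\partial_\delta\Phi=\mathrm{tr}\{\log(I+S/\delta)-S(\delta I+S)^{-1}\}$. This is strictly increasing in $S$, so every maximizer equals $S_\gamma$.

(c) By (a), the second diagonal block of $\mathcal E(S_\gamma)$ is $I$. So $\mathbb E(z_2\mid y,w_{S_\gamma})=0$. Gaussian convolution is injective, which gives $\mathbb E(z_2\mid y,z_1)=0$.

Suppose that fewer than $\mathrm{rank}(S_\gamma)$ linear functions of $w_{S_\gamma}$ were sufficient for $y$. They would be equivalent to $w_{S'}$ for some $S'\preceq S_\gamma$ of smaller rank. This has the same information and a smaller penalty, contradicting maximality. Fact S3 then gives the claim for $z_1$. ∎

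## S4 Concentration of Overlaps

Both theorems use an augmented version of $\mathbb G_n$. The link is $g_t=(1-t)g_0+tg_1$ with $t\in[0,1]$, where $g_0,g_1$ satisfy Assumption 2 with a common $\pi$. Each response is erased independently with probability $e$. We also observe $W=\sqrt hZJ+\xi$, where $J$ is a fixed orthogonal projection, $h\in[\eta,2\eta]$ and $0<\eta<1/4$. There are two cases.

- **Case I.** $e\in[\eta,2\eta]$, $\mathcal U$ is the set of erased rows, and $k=en$.
- **Case II.** $e=0$, $\mathcal U$ is the set of all rows, and $k=n$.

For $H\succeq-hJ$, define in the two cases respectively

$$G(H)=\max_S\{\tfrac\delta2\log\det(I+S/\delta)-(1-e)\mathcal I(S+hJ)-\tfrac e2\log\det(I+S+hJ+H)\},$$

$$G(H)=\max_S\{\tfrac\delta2\log\det(I+S/\delta)-\mathcal I(S+hJ+H)\},$$

where $\mathcal I$ refers to $g_t$. Superscripts denote independent posterior draws, $\langle\cdot\rangle$ denotes the posterior mean, and $\nu=\mathbb E\langle\cdot\rangle$. Under $\nu$, the true $Z$ can serve as one of the draws. Put

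$$\chi=n^{-1}\mathbb E\|\mathrm{var}(\mathrm{vec}(ZJ)\mid\text{data})\|^2.$$

By Fact S1,

$$\int_\eta^{2\eta}\chi\,dh\le d.\tag{S6}$$

Fix $\lambda\le\eta/2$. For $H=\lambda vv^T$, append $\sqrt\lambda Z_{\mathcal U}v+\xi$ to $W_{\mathcal U}$. For $H=-\lambda J$, lower $h$ to $h-\lambda$ on $\mathcal U$, keeping the same noise. For $H=0$, make no change. In each case let

$$\iota(H)=\log\{\mathsf p(W_{\mathcal U}\mid Z,\mathcal U)/\mathsf p(W_{\mathcal U}\mid\text{other data})\}.$$

**Lemma S6.** For each $u>0$, uniformly in $(t,e,h)$,

$$\mathbb P\{|\iota(H)/n-G(-hJ)+G(H)|>u\}=O(1/n).$$

*Proof.* The numerator of $\iota(H)$ contributes a sum of independent terms. The rest is a difference of two terms $F=\log\mathsf p(O\mid\mathcal V)$, where $O$ collects row observations $o_i$ that are independent given $Z$. We show that $\mathrm{var}(F)=O(n)$.

The Efron–Stein inequality gives

$$\mathbb E\,\mathrm{var}(F\mid Z,\mathcal V)\le\sum_i\mathbb E\log^2\mathsf p(o_i\mid O_{-i},\mathcal V).$$

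Each summand is bounded. The upper tail of the logarithm is controlled by $\Lambda$, and its lower tail by Fact S2 with a fixed reference density.

The Fisher information of $o_i$ about $z_i$ is bounded. By the Cramér–Rao inequality, $\|\nabla_Z\mathbb E(F\mid Z,\mathcal V)\|^2\le C\,\mathrm{var}(F\mid Z,\mathcal V)$. The Gaussian Poincaré inequality then gives $\mathbb E\,\mathrm{var}(F\mid\mathcal V)=O(n)$.

Next rotate $\mathcal V$ along a skew-symmetric matrix $\Omega$. The Fisher information of $O$ about the angle is at most $C\,\mathbb E(\|\Omega Z\|^2\mid\mathcal V)\le C\|\Omega\|^2$. The derivative of $\mathbb E(F\mid\mathcal V)$ is the conditional covariance of $F$ with the score. So its squared gradient is at most $C\,\mathrm{var}(F\mid\mathcal V)$, and the Poincaré inequality on $SO(n)$ completes the variance bound.

The same covariance identity shows that $\mathbb EF/n$ is uniformly Lipschitz in $(t,e,h)$, because the Fisher information about these parameters is $O(n)$.

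For fixed parameters, Proposition 1 for the enlarged links gives the stated limit in probability under $\mathbb M_n$, as in (S5). By Lemma S1, the log-densities in $\mathbb M_n$ and $\mathbb G_n$ differ by $O_p(1)$, so the limit also holds in $\mathbb G_n$. The variance bound makes the means converge, and the Lipschitz bound makes this uniform. Chebyshev's inequality finishes the proof. ∎

**Lemma S7.** Let $0\preceq Q=JQJ\preceq I$ and $\varepsilon\in(0,1)$. Suppose that for all sufficiently small $H\succeq-hJ$, uniformly in $(t,e,h)$,

$$\Big|G(0)-G(H)-\frac k{2n}\mathrm{tr}\,H(I-Q)\Big|\le\frac kn\,\varepsilon\|H\|.\tag{S7}$$

Let $b=Z_{\mathcal U}/\sqrt k$. Then, uniformly in $(t,e,h)$,

$$\nu\{\|b^{1T}b^2-Q\|>C_d\sqrt\varepsilon\}\le C(1+\chi)/n,$$

where $C_d$ depends only on $d$.

*Proof.* All statements below hold outside an event of probability $O((1+\chi)/n)$. Take $\lambda\le\varepsilon\eta/2$ small enough for (S7). Apply Lemmas S2 and S6 with $\iota=\iota(\lambda vv^T)-\iota(0)$. For each unit vector $v$ and each estimator $\hat b$, they give

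$$\|(b-\hat b)v\|^2\ge v^T(I-Q)v-C_d\varepsilon.\tag{S8}$$

We next show that $m=\langle b\rangle J$ nearly attains this bound. Let $\zeta=\mathrm{vec}(Z_{\mathcal U}J)$, and let $\tau$ be the trace of its posterior covariance. Put $s=\sqrt h$ and $s'=\sqrt{h-\lambda}$. With $\xi$ the noise in $W_{\mathcal U}$,

$$\iota(0)-\iota(-\lambda J)=\log\big\langle\exp\{\tfrac\lambda2\|\zeta^1-\zeta\|^2-(s-s')\xi^T(\zeta^1-\zeta)\}\big\rangle.$$

By Jensen's inequality this is at least

$$\tfrac\lambda2\|\langle\zeta\rangle-\zeta\|^2-\tfrac12(s-s')^2\tau-(s-s')\{\xi^T(\langle\zeta\rangle-\zeta)-s\tau\}.$$

The Jacobian of $\langle\zeta\rangle$ in $\xi$ is $s$ times the posterior covariance. By Stein's bound, the expression in braces has second moment at most $Cn(1+\chi)$. Also $\tau\le\langle\|\zeta\|^2\rangle\le2dk$ and $(s-s')^2\le\lambda\varepsilon$. Lemma S6, (S7) and $\|b^Tb-I\|\le\varepsilon$ now give

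$$\|b-m\|^2\le\mathrm{tr}(I-Q)+C_d\varepsilon.\tag{S9}$$

Combining (S9) with (S8) on a finite net gives $(b-m)^T(b-m)=I-Q+O(\varepsilon)$.

Now apply (S8) to $\hat b=m\pm\sqrt\varepsilon\,m'E$, where $m'\in\{m,b^1\}$ and $E$ is a matrix unit. Sum over coordinate vectors $v$ and compare with (S9). This shows that $(b-m)^Tm$ and $(b-m)^Tb^1$ are $O(\sqrt\varepsilon)$. Hence $m^Tm=Q+O(\sqrt\varepsilon)$. Since $(b^1,m)$ has the same distribution as $(b,m)$,

$$b^Tb^1=m^Tb^1+O(\sqrt\varepsilon)=Q+O(\sqrt\varepsilon).\qquad∎$$

## S5 Proofs for Section 3

**Proof of Theorem 1.** (a) Condition on the training observations and the randomization of a scheme. By Fact S3, the true distribution of $(y,\hat B^Tx)$ belongs to $\mathfrak N_{d_0}$ for every candidate. Fact S4, (4) and a union bound give the claim.

(b) Let $r=r(\gamma+)\ge1$. Choose $\kappa$ so small that $\gamma'=\gamma/(1-\upsilon\kappa)<1$ and $r(\gamma')=r$ for all $\upsilon\in[1,2]$. For almost every $\upsilon$, the maximizer $S$ at $\gamma'$ is unique. By dominated convergence we may fix such a $\upsilon$. Put $\delta'=1-\gamma'$ and $Q=I-(I+S/\delta')^{-1}$.

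**Step 1: separation.** Consider $t=A^Tz+\Omega^{1/2}\xi+\text{constant}$. At

$$A=Q,\qquad\Omega=Q(I-Q)/\delta',\tag{S10}$$

this observation is equivalent to $w_S$. We claim that for some $\varepsilon>0$, the distribution of $(y,t)$ is farther than $2\varepsilon$ from $\mathfrak N_{r-1}$ whenever $(A,\Omega)$ is within $\varepsilon$ of (S10).

Suppose not. Remove the constant and keep only the $r$ coordinates of $t$ in $\mathrm{col}(S)$. By Fact S3 and the Cramér–Wold theorem, a sequence in $\mathfrak N_{r-1}$ converges weakly to the distribution given by (S10), in which these coordinates are nonsingular. After standardizing $t$, each member has a unit vector $v$ such that $v^Tt$ is independent of $(y,t-vv^Tt)$. This property passes to the limit along a subsequence, contradicting Proposition 2(c).

**Step 2: ideal inputs.** Fix a small $\varepsilon_1>0$ and take $d'=d$. Choose successively a fine slicing, a small $u$, a working link within mean total variation $u$ of the sliced link, and a small $\eta$.

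Slicing changes $\mathcal I(y;w_{S'})$ by at most $\mathcal I(y;z\mid[y])$, for every $S'$. Fano's inequality controls the change to the working link uniformly in $S'$. So the maximizers for the augmented working link are arbitrarily close to $S$. Proposition 2(a) for that link and the envelope theorem then give (S7) in Case II, with $J=I$ and tolerance $\varepsilon_1$.

Let $\tilde Z=\tilde XB$. Its rows differ from the $z_i$ by a common vector of order $n^{-1/2}$. Generate $Y'$ from $\tilde Z$ by the working link, coupled maximally with the observed labels. With probability tending to one, at most $2uN$ labels differ. Let $W'=\sqrt h\tilde Z+\xi$, and compute $M$ from $(\mathcal V,Y',W')$.

By Lemma S7, (S6) and Lemma S1, both $\tilde Z^TM/N$ and $M^TM/N$ are within $C_d\sqrt{\varepsilon_1}+o_p(1)$ of $Q$. Here we use that the overlaps have bounded second moments.

**Step 3: new observations.** This step adapts the calculation of Zeng and Huang (2026) for SIR directions. In standard coordinates write $\tilde X=(\tilde Z,X_0)$ and $M=\tilde ZA+X_0B_0$. For a new observation, $\hat B^Tx$ has the form in Step 1, with $\Omega=B_0^TB_0$.

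Let $P^\perp$ project onto $\mathrm{col}(\tilde Z)^\perp$. Write $P^\perp X_0=FT$, where $F$ is a frame determined by $(\tilde Z,\mathcal V)$. Given $(\tilde Z,\mathcal V,Y',W')$, rotation invariance gives $TT^T\sim\mathcal W_{p-d}(N-d,I)$. Since $B_0=T^{-1}F^TM$, Theorem 3.2.11 of Muirhead (1982) yields

$$\Omega=M^TP^\perp M/(N-p)+o_p(1).$$

Given $\tilde Z$, the matrix $\tilde Z^TX_0$ is independent of $B_0$. So $A=\tilde Z^TM/N+o_p(1)$. For small $\varepsilon_1$, the pair $(A,\Omega)$ is therefore within $\varepsilon$ of (S10) with probability tending to one. Call inputs with this property *good*.

**Step 4: the list contains good inputs.** Condition on the training data and $h$. Let $q$ be the number of slices. Consider the log-likelihood ratio of the ideal inputs against the inputs generated by the procedure. At $(Y',W')$, with probability tending to one, it is at most $\beta N$, where

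$$\beta=-\log(1-u)+2u\log(q/u)+2d\eta.$$

So, with probability tending to one, each generated input is good with conditional probability at least $\exp(-\beta N)/2$. Choose $u$ and $\eta$ so that $\beta<\kappa\varepsilon^2/64$. Then the list contains a good input with probability tending to one.

This fixed scheme satisfies (4) for large $n$. By Step 1 and Fact S4, its first good candidate certifies $r$ with probability tending to one. ∎

## S6 Proofs for Section 4

In Lemmas S8–S10, assume that the maximizer $S$ at $\gamma$ is unique and that $r=\mathrm{rank}(S)<d$ is constant near $\gamma$. Write $z=(z_1,z_2)$ as in Proposition 2(c). Let $J$ project onto the first block, and put

$$Q=S(I+S)^{-1},\qquad g_t=\bar g+t(g-\bar g).$$

Proposition 2(c) gives, for all $z_1$ and almost all $y$,

$$\mathbb E_\xi\{\xi\,g_t(y\mid z_1,\xi)\}=0.\tag{S11}$$

Hence $\mathsf C=\mathrm{var}(z\mid y,w_S)$ is block diagonal under $g_t$. Its second block is $\mathsf C_2=\mathbb E(z_2z_2^T\mid y,w_S)$.

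**Lemma S8** (Stability). For every $t\in[0,1]$, $S$ is the unique maximizer of the potential $\Phi_t$ of $g_t$. There is $c>0$ such that, for all $t$ and all $(d-r)\times d$ matrices $\Gamma$,

$$\mathbb E\,\mathrm{tr}\{\Gamma^T(I-\delta\mathsf C_2)\Gamma\mathsf C\}\ge c\|\Gamma\|^2.$$

*Proof.* Mutual information is convex in the channel, so $\Phi_t\le t\Phi_1+(1-t)\Phi_0$. All these potentials agree on matrices supported on the first block.

Given $S'$, let $Q'=S'(I+S')^{-1}$, and let $S''$ correspond in the same way to $\mathrm{diag}(Q'_{11},0)$. Under $\bar g$, the information in $w_{S'}$ about $y$ depends only on $Q'_{11}$. Eigenvalue interlacing gives $\Pi(S'')\le\Pi(S')$, strictly unless $S''=S'$. Thus $\Phi_0(S')\le\Phi_1(S'')$, with the same strictness. This proves uniqueness.

Let $\mathcal E=(I+S/\delta)^{-1}=\mathbb E\mathsf C$ and $\tilde{\mathsf C}=\mathcal E^{-1/2}\mathsf C\mathcal E^{-1/2}$. The gradient of $\Phi_t$ vanishes at $S$. By Fact S1, the second-order condition reads

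$$\delta\,\mathbb E\|H^{1/2}\tilde{\mathsf C}H^{1/2}\|^2\le\|H\|^2\quad\text{for all }H\succeq0.\tag{S12}$$

Apply (S12) with $t=1$ at a slightly smaller ratio $\gamma''$ with the same visible subspace, taking $H$ supported on the second block. Since $S_{\gamma''}\succeq S$, the matrix $\mathsf C_2$ at $\gamma$ is a conditional expectation of the one at $\gamma''$. Passing from $t=1$ to general $t$ shrinks it toward its mean $I$. Jensen's inequality gives

$$\delta\,\mathbb E\|H^{1/2}\mathsf C_2H^{1/2}\|^2\le\kappa^2\|H\|^2,\qquad\kappa^2=\delta/(1-\gamma'')<1.\tag{S13}$$

Take a singular value decomposition $\Gamma\mathcal E^{1/2}=O_1DO_2^T$. Then $\mathrm{tr}(\Gamma^T\mathsf C_2\Gamma\mathsf C)$ is the inner product of $D^{1/2}O_1^T\mathsf C_2O_1D^{1/2}$ and $D^{1/2}O_2^T\tilde{\mathsf C}O_2D^{1/2}$. Apply Cauchy–Schwarz, then (S13) with $H=O_1DO_1^T$ and (S12) with $H=O_2DO_2^T$. This gives

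$$\delta\,\mathbb E\,\mathrm{tr}(\Gamma^T\mathsf C_2\Gamma\mathsf C)\le\kappa\|D\|^2=\kappa\,\mathrm{tr}(\Gamma\mathcal E\Gamma^T).$$

Take $c=(1-\kappa)\lambda_{\min}(\mathcal E)$. ∎

We now use Case I of Section S4. The functions maximized in $G$ are jointly continuous and uniformly coercive. By Lemma S8, their maximizers tend to $S$, uniformly in $t$, as $\eta$ and $H$ tend to zero. The difference $G(0)-G(H)$ lies between the values of

$$\tfrac e2\{\log\det(I+S'+hJ+H)-\log\det(I+S'+hJ)\}$$

at maximizers $S'$ of the two problems. So (S7) holds with any prescribed tolerance once $\eta$ is small.

From now on, $\mathbb E$, $\langle\cdot\rangle$ and $\nu$ refer to the model conditioned on row $n$ being erased, while $\chi$ keeps its earlier meaning. The conditioning multiplies expectations of nonnegative variables by at most $1/\eta$. Let $b$ now denote the frame $Z_{\mathcal U}(Z_{\mathcal U}^TZ_{\mathcal U})^{-1/2}$, with blocks $(b_1,b_2)$. It differs from $Z_{\mathcal U}/\sqrt k$ by $O(n^{-1/2})$ in every $L^q$, so Lemma S7 applies to it. The event $|\mathcal U|<k/2$ has exponentially small probability and is ignored. Put

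$$\rho^{ll'}=(b_2^l)^Tb^{l'}\in\mathbb R^{(d-r)\times d},\qquad a=\nu\|\rho^{12}\|^2.$$

**Lemma S9** (Cavity bound). If $\eta$ is small enough, then $a\le C(1+\chi)/n$, uniformly in $(t,e,h)$.

We use the cavity method (Talagrand, 2011), which El Alaoui, Krzakala and Jordan (2020) applied to detection against pure noise. Here the cavity field is produced by rotating the erased rows.

*Proof.* Write $\gamma_n=p/n$, $\varrho_n=(1+\chi)/n$ and $T=I+S=(I-Q)^{-1}$.

**Step 1: integration by parts.** Start from the unconditioned model. The posterior density on $\mathcal V^d$ is proportional to

$$\exp(-\gamma_n\|Z\|^2/2)\prod_{i\notin\mathcal U}g_t(y_i\mid z_i)$$

times a function of $Z_1$. Let $\tilde\rho=(Z^1_{2,\mathcal U})^TZ^2_{\mathcal U}/k$. Integrate by parts in $Z_2^1$ along the vector field $Z^2(\tilde\rho T)^T$, whose columns lie in $\mathcal V$. Its divergence has bounded expectation. Therefore

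$$\gamma_nk\,\mathrm{tr}(T\tilde\rho^T\tilde\rho)+\sum_{i\notin\mathcal U}\{\gamma_nz_{2i}^1-\nabla_2\log g_t(y_i\mid z_i^1)\}^T\tilde\rho Tz_i^2$$

has expectation $O(1)$. The first term is nonnegative. By exchangeability, the summand for row $n$, given that it is not erased, has expectation at most $C/n$.

Adding row $n$ to the rows defining $\tilde\rho$ changes this expectation by $O(1/n)$. Define, suppressing $y$,

$$\phi(z)=\gamma_nz_2g_t(y\mid z)-\nabla_2g_t(y\mid z),\qquad\psi(z)=z\,g_t(y\mid z).$$

Bayes' formula expresses the bound in terms of the posterior with $y_n$ erased:

$$\nu\int\frac{\phi(z_n^1)^T\tilde\rho T\psi(z_n^2)}{\langle g_t(y\mid z_n)\rangle}\,\pi(dy)\le\frac Cn.\tag{S14}$$

**Step 2: rotation.** Given $\mathcal U$, the model is invariant under a common rotation of the rows in $\mathcal U$ of $Z$, $W$ and $\mathcal V$. Such a rotation preserves $\tilde\rho$. So every $z_n^l$ in (S14), including the one in the denominator, may be replaced by $(Z_{\mathcal U}^l)^T\xi/\|\xi\|$, with one independent $\xi$.

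This vector differs from $z^l=(b^l)^T\xi$ by $O(n^{-1/2})$ in every $L^q$. Put $D=\langle g_t(y\mid b^T\xi)\rangle$ and

$$\Theta=\int\mathbb E_\xi\{\phi(z^1)\psi(z^2)^T/D\}\,\pi(dy).$$

By Assumption 2, the rotation average of $\int\phi\psi^T/\langle g_t\rangle\,d\pi$ differs from $\Theta$ by $O(n^{-1/2})$ in $L^2(\nu)$. The same holds for $\tilde\rho-\rho^{12}$. Hence

$$\nu\,\mathrm{tr}\{(\rho^{12}T)^T\Theta\}\le C/n+Cn^{-1/2}\{a^{1/2}+(\nu\|\Theta\|^2)^{1/2}\}.\tag{S15}$$

**Step 3: expansion.** Write $\xi=\xi^\perp+b_2^1z_2^1$. Then $z^l=(b^l)^T\xi^\perp+(\rho^{1l})^Tz_2^1$, and $z_2^1$ is independent of $(\xi^\perp,z_1^1)$. By (S11) and Gaussian integration by parts, averaging over $z_2$ gives $\mathbb E_{z_2}\phi=0$ and

$$K(z_1):=\mathbb E_{z_2}(\phi z_2^T)=\mathbb E_{z_2}[\{I-(1-\gamma_n)z_2z_2^T\}g_t].$$

Expand $\psi(z^2)/D$ to first order in $z_2^1$. With $(\nabla\psi)_{ij}=\partial_i\psi_j$, we get

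$$\Theta=\Big\langle\int\mathbb E_\xi K(z_1^1)\Big\{\frac{\rho^{12}\nabla\psi(z^2)}D-\frac{\rho^{13}\nabla g_t(y\mid z^3)\psi(z^2)^T}{D^2}\Big\}\pi(dy)\Big\rangle_3+O(\|\rho^{12}\|^2+\langle\|\rho^{13}\|^2\rangle_3).\tag{S16}$$

Here $\langle\cdot\rangle_3$ averages the third draw only. The remainder includes the cost of evaluating the derivatives at $\xi$ instead of $\xi^\perp$, and its constant does not depend on $\eta$. In particular $\nu\|\Theta\|^2\le Ca$.

**Step 4: the coefficients.** Let $\omega\sim\mathcal N(0,Q)$. For a function $f$ write $\hat f(\omega)=\mathbb E_\xi f(\omega+(I-Q)^{1/2}\xi)$. Define, with $\gamma_n$ replaced by $\gamma$,

$$\mathcal A(\rho)=\int\mathbb E_\omega\frac{\hat K\rho\nabla\hat\psi}{\hat g_t}\,d\pi,\qquad\mathcal B(\rho)=\int\mathbb E_\omega\frac{\hat K\rho\nabla\hat g_t\,\hat\psi^T}{\hat g_t^2}\,d\pi.$$

We claim that for any $\varepsilon>0$, small enough $\eta$ and large $n$,

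$$\nu\|\Theta-\mathcal A(\rho^{12})+\mathcal B(\langle\rho^{13}\rangle_3)\|^2\le\varepsilon a+C\varrho_n.\tag{S17}$$

To see this, replace $D$ in (S16) by the average of $g_t(y\mid z^l)$ over $L$ further draws, and average over those draws. This changes the coefficients of $\rho^{12}$ and $\rho^{13}$ by $O(L^{-1/2})$, uniformly. The new coefficients are bounded continuous functions of $t$, $\gamma_n$ and the Gram matrix of $L+3$ frames.

If all off-diagonal blocks of this Gram matrix equal $Q$, then the $z^l$ can be represented as conditionally independent $\mathcal N(\omega,I-Q)$ vectors. In that case the coefficients are within $O(L^{-1/2})+o(1)$ of those of $\mathcal A$ and $\mathcal B$.

Choose $L$ large and then $\eta$ small. By Lemma S7, all blocks are as close to $Q$ as we wish, outside an event of probability $C\varrho_n$. The second block of rows of $Q$ vanishes, so the same lemma bounds $\nu\|\rho^{12}\|^4$ by a small multiple of $a$ plus $C\varrho_n$. This handles the remainder and proves (S17).

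**Step 5: closing the inequality.** Observing $\omega$ is equivalent to observing $w_S$, and $\hat g_t$ is the density of $y$ given $\omega$. Moreover

$$\hat K=\hat g_t(I-\delta\mathsf C_2),\qquad\nabla(\hat\psi/\hat g_t)=T\mathsf C.$$

Therefore

$$(\mathcal A-\mathcal B)(\rho)=\mathbb E\{(I-\delta\mathsf C_2)\rho T\mathsf C\}.\tag{S18}$$

By (S11), $\nabla_2\hat g_t=0$ on the support of $\omega$. So $\mathcal B(\rho^{12}-\langle\rho^{13}\rangle_3)$ depends only on $(b_2^1)^T(b_1^2-\langle b_1\rangle)$. For a column $u$ of $b_2$ and a column $v$ of $b_1$,

$$\big\langle\{u^{1T}(v^2-\langle v\rangle)\}^2\big\rangle\le\|\langle uu^T\rangle\|\,\|\mathrm{var}(v\mid\text{data})\|.$$

The two factors have second moments at most $a$ and $C\varrho_n$. For the second bound we use $\mathrm{var}(v'+v'')\preceq2\,\mathrm{var}(v')+2\,\mathrm{var}(v'')$ to pass from $Z_{\mathcal U}/\sqrt k$ to the frame. Hence

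$$\nu\|\mathcal B(\rho^{12}-\langle\rho^{13}\rangle_3)\|^2\le C\sqrt{a\varrho_n}\le\varepsilon a+C\varrho_n.$$

With (S17), this gives $\nu\|\Theta-(\mathcal A-\mathcal B)(\rho^{12})\|^2\le4\varepsilon a+C\varrho_n$. Insert this into (S15), and use (S18) and Lemma S8 with $\Gamma=\rho^{12}T$. We obtain

$$ca\le2\|T\|_{op}\sqrt\varepsilon\,a+C\sqrt{a\varrho_n}+C\varrho_n.$$

Taking $\varepsilon$ small proves the lemma. ∎

**Lemma S10.** For small enough $\eta$, consider $\mathbb G_n$ with responses erased with probability $2\eta$. The Kullback–Leibler divergences between the distributions of $(Y,\mathcal V)$ under $g$ and $\bar g$ are bounded in both directions.

Trading one parameter against another along a path is an idea from percolation theory (Aizenman and Grimmett, 1991).

*Proof.* Let $\mathcal K(t)$ be the divergence of the augmented model with link $g_t$ from that with link $\bar g$, both with erasure probability $e=\eta(1+t)$. Then $\mathcal K(0)=0$.

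With row $n$ erased, let $D$ and $D'$ be the predictive densities of $y_n$ in the two models. Put $l=\log(D/D')$ and $\dot D=\langle(g-\bar g)(y\mid z_n)\rangle$.

Differentiating the link in one row contributes $(1-e)\mathbb E\int\dot D\,l\,d\pi$. The part of the log-likelihood ratio that does not involve this row's response drops out, because $\int\dot D\,d\pi=0$. By the chain rule, differentiating the erasure probability of one row contributes $-\eta\,\mathbb E\int Dl\,d\pi$. Thus

$$\mathcal K'(t)=n\,\mathbb E\int\{(1-e)\dot D\,l-\eta(Dl-D+D')\}\,d\pi.$$

Since $D,D'\ge1/\Lambda$, we have $Dl-D+D'\ge l^2/(2\Lambda)$. Maximizing over $l$ gives

$$\mathcal K'(t)\le\frac n{2\eta}\,\mathbb E\int\Lambda\dot D^2\,d\pi.\tag{S19}$$

Let $f=g-\bar g$. The rotation in Step 2 of Lemma S9 gives

$$\mathbb E\dot D^2\le2\,\nu\,\mathbb E_\xi\{f(y\mid z^1)f(y\mid z^2)\}+C\Lambda^2/n.$$

As a function of $z_2$, $f$ is orthogonal to constants, and by (S11) it is orthogonal to linear functions. Expand $f(y\mid z^2)$ in $z_2^1$ as in Step 3. The first two terms vanish, and the remainder is at most $C\Lambda^2\|\rho^{12}\|^2$. So (S19) and Lemma S9 give $\mathcal K'(t)\le C(1+\chi)$.

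Integrate over $t$ and average over $h\in[\eta,2\eta]$. By (S6), $\mathcal K(1)\le C$ for some $h$. Discarding $W$ cannot increase the divergence. For the other direction, compare $g_{1-t}$ with $g$; only the sign of the first term changes. ∎

**Proof of Theorem 2.** If $r(\gamma-)=d$ there is nothing to prove.

(a) Choose $\gamma'<\gamma$ such that the maximizer at $\gamma'$ is unique and the visible subspace equals $\mathcal L_{\gamma-}$ near $\gamma'$. Let $N=\lfloor p/\gamma'\rfloor$. Apply Lemma S10 at sample size $N$, with $2\eta<1-\gamma'/\gamma$.

Bounded divergences imply mutual contiguity, and Lemma S1 transfers it to $\mathbb M_N$. With probability tending to one, at least $n$ responses are not erased. Restricting $Y$ and $\mathcal V$ to the first $n$ such rows produces the data of $\mathbb M_n$, by the same map under both links. This proves (a).

(b) We use the Hunt–Stein argument for the triangular group, with an adaptive variant of a prior of Giri and Kiefer (1964).

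*The prior.* Let $c=n/p$. For $j=p,p-1,\dots,1$, draw

$$\beta_j\sim\mathcal N_d\Big(0,\frac{cI-T_{j+1}}{n-j+1}\Big),\qquad T_j=\sum_{l\ge j}\beta_l\beta_l^T,\qquad T_{p+1}=0.$$

If $cI-T_{j+1}$ ceases to be positive definite, declare failure and draw the remaining $\beta_j$ from $\mathcal N_d(0,I)$.

Until failure, $(n-j+1)(cI-T_j)$ is a martingale as $j$ decreases. It starts at $c(n-p)I$ and has increments bounded in $L^2$. By the maximal inequality, failure has probability $o(1)$, and $T_1=I+O_p(n^{-1/2})$.

Let $\beta$ have rows $\beta_j^T$. Let $L$ be an independent upper triangular matrix with positive diagonal, and set

$$\Sigma=L^TL,\qquad B=L^{-1}\beta T_1^{-1/2}.$$

*Reduction to a frame.* We can write $X=FRL$, where $F$ is a uniform $n\times p$ frame and $R$ is an independent Bartlett factor. Thus $R_{jj}^2\sim\chi^2_{n-j+1}$, the entries above the diagonal are standard normal, and all are independent. Observing $X$ is equivalent to observing $(F,RL)$.

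By Fact S5, the distribution of $L$ can be chosen so that, up to $1/n$ in total variation, $RL$ is independent of $(F,R,\beta,Y)$ under either link. It remains to compare the distributions of $(F,Y)$.

The responses are generated from $F\zeta T_1^{-1/2}$, where $\zeta=R\beta$. This matrix is within $O_p(1)$ of $F\zeta$. By Assumption 2, generating the responses from $F\zeta$ instead changes their conditional distribution by $O_p(1)$ in divergence, in both directions. This preserves contiguity.

*The distribution of $\zeta$.* Given $R_{jj}$ and the variables with larger indices, row $j$ of $\zeta$ is, before failure, centered normal with covariance

$$cI+\Big(\frac{R_{jj}^2}{n-j+1}-1\Big)(cI-T_{j+1}).$$

Since $0\preceq cI-T_{j+1}\preceq cI$, its divergence from $\mathcal N(0,cI)$, averaged over $R_{jj}$, is $O(1/n)$ in both directions, whatever the history.

After failure, replace the rows by independent $\mathcal N(0,cI)$ vectors, which costs $o(1)$ in total variation. Compare this with the process that draws every row from $\mathcal N(0,cI)$ and uses the same conditional distributions for $R_{jj}$ and for $\beta_j$ given the row. The chain rule bounds both divergences by $O(p/n)$. So $\zeta$ is mutually contiguous with a matrix of independent $\mathcal N(0,c)$ entries.

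For such a matrix, $(\mathrm{col}F,F\zeta,Y)$ follows $\mathbb G_n$, and $F$ is conditionally a uniform orthonormal basis of its column space. Part (a) and Lemma S1 complete the proof. ∎

## S7 Proofs for Section 5

**Proof of Corollary 1.** Theorem 1(a) under $\bar g$ and Theorem 2(a) give $\mathbb P_g\{\hat d>r(\gamma-)\}\to0$. Together with Theorem 1(b), this proves (a). If $\gamma<\gamma_*$ then $r(\gamma+)=d$, and if $\gamma>\gamma_*$ then $r(\gamma-)<d$. The consistency claim in (b) and part (c) follow from the two theorems.

It remains to show that $\gamma_*>0$. As $\gamma\downarrow0$ the penalty tends to zero pointwise, so $\mathcal I(y;w_{S_\gamma})\to\mathcal I(y;z)$. If every $S_\gamma$ were singular, the nested visible subspaces would lie in one proper subspace $\mathcal L$. Then $\mathcal I(y;P_{\mathcal L}z)=\mathcal I(y;z)<\infty$, contradicting $d=d_0$. ∎

**Proof of Corollary 2.** If some $S_\gamma$ is singular, its column space satisfies (5) by Proposition 2(c).

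Conversely, suppose that (5) holds, and split $z=(z_1,z_2)$ along $\mathcal L$. For $\gamma\ge1/2$ and $S=S_\gamma$, monotonicity gives $\mathcal E(S)\succeq\mathcal E(S_{1/2})\succeq cI$ for some $c>0$. By Proposition 2(a), $S\preceq(\delta/c)\{I-\mathcal E(S)\}$. Therefore

$$\mathrm{tr}\,S_{22}\le\frac\delta c\,\mathbb E\|\mathbb E(z_2\mid y,z_1,w_S)\|^2\le\frac\delta c\,\mathbb E\|z_2\|^4\,\mathrm{tr}\,S_{22}.$$

The last step uses (5) and Fact S1, since given $(y,z_1)$ the variable $w_S$ is a Gaussian observation of $z_2$ with matrix $S_{22}$. For small $\delta$ this forces $S_{22}=0$. Hence $\gamma_*<1$. ∎
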